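# The Computational Cost of Heterogeneity in Robust Learning from Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Data often arrive in batches, one per user, and some users lie. When all honest users draw their $n$ samples from one distribution over $k$ symbols, a $\beta$ fraction of adversarial batches costs about $\beta/\sqrt n$ in $L_1$ distance. Jain and Orlitsky nearly achieved this error in polynomial time, with a number of batches linear in $k$. When honest users differ by up to $\eta$, their guarantee grows by $O(\eta)$. We ask how far this term can be reduced when the goal is the users' average distribution.

Statistically, it drops to $\beta\eta$. For efficient algorithms, we give tight evidence that it does not. With polynomially fewer than $k^{r+1}$ batches, statistical-query algorithms and low-degree tests cannot beat error $\min\{\beta,\ \beta^{1-1/(2r)}\min(\eta,\sqrt{\eta/n})\}$, up to logarithmic factors. We match this bound with estimators whose number of batches grows as $k^r$. The gap can be nearly $\sqrt n$, which is the entire benefit of having batches.

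## 1 Introduction

### 1.1 Motivation

Suppose that each of $m$ users reports $n$ samples from an alphabet of size $k$, and that a fraction $\beta$ of the users are adversarial. Pooling all the samples gives $L_1$ error about $\beta$. Qiao and Valiant [QV18] showed that the batch structure lowers this to about $\beta/\sqrt n$. Jain and Orlitsky [JO20] came within a factor $\sqrt{\ln(1/\beta)}$ of that limit in polynomial time, with the optimal number of batches.

Honest users are rarely identical. Both papers therefore let each honest user's distribution be at distance $\eta$ from the target, and pay an additional $O(\eta)$. The matching lower bound moves every honest user by $\eta$ in the same direction. It needs no adversary, and says only that the users do not determine the target.

In many applications they do determine it. The word frequencies of a population, for example, are the *average* of its members' frequencies. The average is also what one learns by removing the adversarial batches and pooling the rest, as the oracle benchmark of [JO20] does.

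Adversaries who pose as ordinary users can move the average by $\beta\eta$. Up to a logarithm, this turns out to be the whole statistical cost of heterogeneity. One might therefore hope to improve the $\eta$ in [JO20] to $\beta\eta$.

A simple example shows the obstacle. Split the alphabet into two hidden halves. Let each honest user be uniform, except for extra mass of order $\eta$ on two favourite symbols, one from each half. For a typical set of symbols, the favourites raise the variance across batches by about $\eta^2$. For a hidden half they add nothing. The adversary can fill this dip with batches tilted by $\eta/\sqrt\beta$ towards one half. The variances then show nothing unusual, yet the pooled estimate has moved by $\sqrt\beta\,\eta$.

This example is not yet hard, because symbols that repeat within a batch give the favourites away. We show how to remove that information, how to hide any fixed number of moments, and that the resulting bound is the right one.

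### 1.2 Problem Formulation

Let $\Delta_k$ be the set of distributions over $[k]$, where $k\ge2$, and let $0<\eta\le1$. A *population* is a distribution $\Pi$ over $\Delta_k$ whose mean $p=\mathbb E_\Pi[q]$ satisfies $\|q-p\|_1\le\eta$ almost surely. A *good batch* is generated by drawing $q\sim\Pi$ and then $n$ independent samples from $q$. Its law is $P_\Pi=\mathbb E_\Pi[q^{\otimes n}]$. The goal is to estimate $p$ in $L_1$ distance.

We use two models of corruption.

- In the *adversarial model* of [QV18, JO20], $(1-\beta)m$ batches are good and independent. The rest are arbitrary and may depend on the good ones.
- In the *mixture model*, all batches are independent with law $\mathcal D=(1-\beta)P_\Pi+\beta Q$, for an arbitrary $Q$.

Our lower bound holds already in the weaker mixture model. Upper bounds for the adversarial model apply to it with $2\beta$ in place of $\beta$.

A *statistical-query* (SQ) algorithm accesses $\mathcal D$ through the oracle $\mathrm{VSTAT}(m)$, which stands in for $m$ batches [FGR+17]. Given $\phi:[k]^n\to[0,1]$ with mean $\mu$ under $\mathcal D$, the oracle returns $\mu$ to within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$.

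A *degree-$J$ test* is a sum of functions that each depend on at most $J$ of the $m$ batches. These include all degree-$J$ polynomials in the symbol counts.

### 1.3 Result Summary

Throughout, $r\ge1$ is an integer, and $c,C$ are positive constants that depend only on $r$. Let

$$
\tau\triangleq\sqrt{\frac{\ln(1/\beta)}{n}},\qquad \sigma\triangleq\min\Big\{\eta,\sqrt{\frac\eta n}\Big\}.
$$

The statistical limit follows from standard arguments.

**Theorem 1.** *Let $\beta\le0.4$ and $m\ge Ck/\beta^2$. In the adversarial model, an exponential-time estimator has error at most $C\beta(\eta+\tau)$ with probability $1-O(e^{-k})$. In the mixture model, for any $m$, no estimator guarantees error $c\beta(\eta+1/\sqrt n)$ with probability $2/3$.*

The next theorem is our main result.

**Theorem 2.** *Let $\beta\le1/2$, let $J\ge2$ be even, and suppose that*

$$
1\le m\le\Big(\frac{k}{Cn^2J}\Big)^{r+1}.
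$$

*Set*

$$
\Delta\triangleq c\,\min\Big\{\beta,\ \frac{\beta^{1-1/(2r)}\,\sigma}{\ln^2(2n)}\Big\}.
$$

*There are an instance $\mathcal D_0$ and a random instance $\mathcal D_v$ of the mixture model, with targets more than $2\Delta$ apart, such that:*

1. *No algorithm that makes at most $2^J$ queries to $\mathrm{VSTAT}(m)$ has error at most $\Delta$ with probability $2/3$ on all these instances.*
2. *Every degree-$J$ test $F$ on $m$ batches satisfies $|\mathbb E_v\mathbb E_{\mathcal D_v}F-\mathbb E_{\mathcal D_0}F|\le0.11\sqrt{\mathrm{Var}_{\mathcal D_0}F}$.*

For instance, take $r=1$ and $\sqrt\beta\le\eta\le 1/n$. Then with a subquadratic number of batches, such algorithms improve on pooling by at most a factor $O(\ln^2 (2n))$. No polynomial budget avoids this phenomenon.

**Corollary 3.** *Consider any SQ estimator whose number of queries and oracle parameter $m$ are at most $(kn/\beta)^a$, for a fixed integer $a$. There are parameters with $n\to\infty$ for which its worst-case error is $\Omega(\beta)$, while error $O(\beta\sqrt{\ln n/n})$ is statistically achievable from $O(k/\beta^2)$ batches.*

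*Proof.* Apply Theorems 1 and 2 with $n$ even, $r=2a$, $\eta=n^{-1/2}$, $\beta=n^{-2r}$, $k=n^{10r}$ and $J=n$. ∎

Two estimators show that Theorem 2 is tight. The first matches it for $\eta\le1/n$, and the second for larger $\eta$.

**Theorem 4.** *Let $\beta\le c$ and $m\ge Ck^rn^{2r}/\beta^2$. In the adversarial model, Algorithm 1 runs in time polynomial in $k,n,m$, and has error at most $C(\beta^{1-1/(2r)}\eta+\beta\tau)$ with probability $1-O(e^{-k})$.*

**Theorem 5.** *Let $\beta\le c$ and $\eta\ge1/n$. There is a number $K=K(n,\beta,r)$ such that, in the mixture model, Algorithm 2 uses $Kk^r$ batches and time $Kk^{O(r)}$, and with probability $0.9$ has error at most*

$$
C\Big(\beta^{1-1/(2r)}\sqrt{\eta/n}+\beta\eta+\beta\tau\Big).
$$

Now fix $n,\beta,\eta$, let $k$ grow, and take $m=k^\gamma$ with $r<\gamma<r+1$. If SQ or low-degree lower bounds are accepted as evidence of hardness, the best error achievable in time polynomial in $k$ is

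$$
\min\Big\{\beta,\ \ \beta\eta+\frac\beta{\sqrt n}+\beta^{1-1/(2r)}\min\Big(\eta,\sqrt{\frac\eta n}\Big)\Big\},
$$

up to factors $\ln^2(2n)$ and $\sqrt{\ln(1/\beta)}$. It falls in steps, one for each integer power of $k$.

The computational term exceeds the statistical ones when $\beta^{-1/(2r)}\sigma\gg\eta+1/\sqrt n$, so the gap requires $\beta$ to be polynomially small in $n$. The number $K$ in Theorem 5 is far from polynomial in $n$ and $1/\beta$. That theorem serves to show that the scale $\sqrt{\eta/n}$ in the lower bound is correct.

### 1.4 Comparison to Recent Results and Techniques

The estimators in [QV18, JO20, CLM20a, CLM20b] all pay $O(\eta)$ for heterogeneity, which is optimal when the target need not be the average. For identical users, Chen, Li and Moitra [CLM20b] suggested that the factor $\sqrt{\ln(1/\beta)}$ is computationally necessary. Kamath, Majid, Moitra, Mouzakis and Ullman [KMM+26] recently proved this for SQ algorithms, against an adversary who may replace batches.

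To our knowledge, that logarithmic factor was the largest known computational gap for unstructured distributions. Ours is polynomial, and the adversary only adds independent batches.

Hiding a direction by matching moments is due to Diakonikolas, Kane and Stewart [DKS17]. Barriers of the form $\beta^{1-1/t}$ are known for robust mean estimation when the good distribution is constrained only by moment bounds [HL19, DKK+22]. Good batches are much more rigid. They are mixtures of product distributions, and each user has a total $L_1$ budget of $\eta$. If this budget is spent on independent perturbations of all the symbols, it adds variance of only $\eta^2/k$ to each set, which vanishes as $k$ grows.

Our construction instead spends the budget on a few symbols. Their masses come from a moment-matching measure, of the kind used in lower bounds for estimating the unseen [WY19].

### 1.5 Other Related Work

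In Byzantine optimization, heterogeneity bounded by $\eta$ in mean square costs $\sqrt\beta\,\eta$ even with unlimited computation [KHJ22]. There a $\beta$ fraction of the honest users may lie at distance $\eta/\sqrt\beta$. Here no honest user does, and the same expression arises for a computational reason. Contaminated multi-task learning with heterogeneous tasks is studied in [TLA26].

Theorem 1 uses resilience [SCV18]. Algorithm 1 extends the cut-norm approach of [JO20] to tuples of samples. Algorithm 2 uses the boosting argument of [TTV09], the idea of a dense model [RTTV08], and weak regularity [FK99].

### 1.6 Preliminaries

Let $t\triangleq2r$. We write $u$ for the uniform distribution, $\delta_j$ for the point mass at $j$, and $\bar\mu_b$ for the empirical distribution of batch $b$. If $b$ is good and generated by $q_b$, then for $v\in[-1,1]^k$ Hoeffding's inequality gives

$$
\Pr\big[|\langle v,\bar\mu_b-q_b\rangle|>y\big]\le2e^{-ny^2/2}.\tag{1}
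$$

We view a signed measure $M$ on $[k]^t$ as a $k^r\times k^r$ matrix, and define

$$
\|M\|_\square\triangleq\max_{f,f'\in[-1,1]^{k^r}}f^\top Mf'.
$$

The standard semidefinite relaxation of this norm is within a factor 2 of it, and sign vectors achieving half the norm can be found in polynomial time [AN06]. By Hoeffding's inequality and a union bound over $4^{k^r}$ pairs of sign vectors, the average of $O(k^r/\varepsilon^2)$ independent random measures of mass at most 1 is within $\varepsilon$ of its mean in this norm, with probability $1-e^{-k}$.

For $z\in\mathbb R^n$ with average $\bar z$, let

$$
V(z)\triangleq n^{-t}\sum_{l_1,\dots,l_t\text{ distinct}}z_{l_1}\cdots z_{l_t},\qquad S(z)\triangleq n^{-2}\sum_lz_l^2.
$$

**Lemma 6.** $\ \tfrac12\bar z^t-C\,S(z)^r\le V(z)\le2\bar z^t+C\,S(z)^r.$

*Proof.* Newton's identities express $V$ through the power sums $\sum_l(z_l/n)^j$, with coefficients depending only on $t$ and with leading term $\bar z^t$. For $j\ge2$, the $j$th power sum is at most $S^{j/2}$ in absolute value. Hence $|V-\bar z^t|\le C\sum_{j=2}^t|\bar z|^{t-j}S^{j/2}$, and Young's inequality finishes the proof. ∎

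### 1.7 Organization of the Paper

Section 2 constructs the hard instances and proves Theorem 2. Section 3 describes the two estimators. The appendices contain the remaining proofs.

## 2 The Construction and its Analysis

The adversary tilts its batches along a hidden direction $v$. We expand the law of a tilted batch in powers of the tilt, and choose the honest population so that it cancels the first $t$ terms. The next term vanishes by the choice of the tilt. What remains has degree at least $t+2=2(r+1)$ in $v$, and takes about $k^{r+1}$ batches to detect.

By leaving a symbol unused, we may assume that $k$ is even. Let $v\in\{\pm1\}^k$ have independent uniform signs $v(2i)$, with $v(2i-1)=-v(2i)$.

### 2.1 Favourite Symbols

Let

$$
s\triangleq\lceil n\eta\rceil,\qquad h\triangleq\frac{\eta}{8(s+t)},
$$

and let $A$ be the least positive integer with $4A^2n/A!\le(3n)^{-t}$. Then

$$
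2nh\le1,\qquad \sqrt s\,h\ge c\sigma,\qquad A\le C\ln(2n).\tag{2}
$$

**Lemma 7.** *There is a signed measure $\omega$ on $[0,h]$, with total variation $\Psi\in[1/h,\,2A^2/h]$, whose moments $\omega_a=\int y^a\,d\omega$ satisfy $\omega_1=1$ and $\omega_a=0$ for all other $0\le a\le A$.*

A *favourite* is a pair $(j,y)$, where $j$ is uniform over $[k]$ and, independently, $y\sim|\omega|/\Psi$. A user with $N\le s+t$ independent favourites has the distribution

$$
q_{(N)}\triangleq u+\sum_{i=1}^Ny_i(\delta_{j_i}-u).
$$

It satisfies $q_{(N)}\ge u/2$ and $\|q_{(N)}-u\|_1\le\eta/4$. Attach to each favourite the sign

$$
\xi_i\triangleq v(j_i)\,\frac{d\omega}{d|\omega|}(y_i).
$$

For fixed $v$, these signs are independent and uniform. Let $U_d(\xi)$ be the average of all products of $d$ distinct signs among $\xi_1,\dots,\xi_{s+d}$.

The terms to be cancelled are the signed measures $\Phi_{d,v}$ on $[k]^n$ defined by

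$$
\mathbb E\big[(q_{(s)}+xv/k)^{\otimes n}\big]=\sum_{d\ge0}\frac{x^d}{d!}\,\Phi_{d,v}.
$$

The next lemma is the key step. Correlating the signs of the favourites reproduces $\Phi_{d,v}$, at a cost that does not depend on $k$.

**Lemma 8.** *For $1\le d\le t$,*

$$
\Psi^d\,\mathbb E\big[U_d(\xi)\,q_{(s+d)}^{\otimes n}\big]=\Phi_{d,v}+R_{d,v},
$$

*where $R_{d,v}$ has total mass zero. Moreover, $|R_{d,v}|\le R_d$ pointwise, for a measure $R_d$ of mass at most $d/3$ that does not depend on $v$.*

Informally, a favourite that appears $a$ times in a batch contributes in proportion to $\omega_a$, so multiplicities $2,\dots,A$ reveal nothing. Higher multiplicities leave the small residue $R_{d,v}$, which the adversary will erase.

We will reweight the population by multiples of $U_d$, and the weights must stay nonnegative. The typical size of $U_d$ is $s^{-d/2}$, but its maximum is 1. We can lower the maximum by changing only its high-degree part.

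**Lemma 9.** *For $1\le d\le t$, there is a function $W_d:\{\pm1\}^{s+d}\to\mathbb R$ with $\|W_d\|_\infty\le3^{t+1}\sqrt{d!}\,s^{-d/2}$ such that $W_d-U_d$ has no Fourier terms of degree at most $t+1$.*

### 2.2 The Instances

Let

$$
\theta\triangleq\min\Big\{\frac12,\ \frac{\beta^{-1/t}\sqrt s}{t\,3^{t+1}\,\Psi}\Big\}.
$$

The random tilt $\vartheta$ equals $\theta/2$ or $-\theta$, with probabilities in the ratio $1:2^{-(t+1)}$. Since $t+1\ge3$ is odd, its moments $\kappa_d=\mathbb E[\vartheta^d]$ satisfy

$$
\kappa_1\ge\theta/3,\qquad\kappa_{t+1}=0,\qquad|\kappa_d|\le\theta^d.
$$

**Honest users.** The population $\Pi_0$ draws a type $d$ uniformly from $[t]$ and outputs $q_{(s+d)}$. The population $\Pi_v$ does the same, but multiplies the joint density of the favourites by

$$
1-\lambda_dW_d(\xi),\qquad\text{where }\lambda_d\triangleq\frac{t\,\beta\,\kappa_d\,\Psi^d}{2(1-\beta)\,d!}.
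$$

**Adversary.** The measure $\sum_{d=1}^t\theta^dR_d/d!$ has mass at most $\theta e^\theta/3<1$. Let $R$ be a probability measure that dominates it, and set

$$
Q_0\triangleq\tfrac12\,\mathbb E\big[q_{(s)}^{\otimes n}\big]+\tfrac12R,
$$

$$
Q_v\triangleq\tfrac12\,\mathbb E\big[(q_{(s)}+\vartheta v/k)^{\otimes n}\big]+\tfrac12\Big(R+\sum_{d=1}^t\frac{\kappa_d}{d!}R_{d,v}\Big).
$$

The instances are $\mathcal D_0=(1-\beta)P_{\Pi_0}+\beta Q_0$ and $\mathcal D_v=(1-\beta)P_{\Pi_v}+\beta Q_v$.

**Lemma 10.** *These are valid instances of the mixture model. Their targets satisfy $p_0=u$ and $\|p_v-u\|_1\ge\beta\theta/6$.*

Let $\ell_v\triangleq\mathcal D_v/\mathcal D_0-1$. The cancellation of low-degree terms makes these functions nearly orthogonal.

**Lemma 11.** *Under the hypothesis of Theorem 2, for every $1\le i\le J$,*

$$
\big\|\mathbb E_v[\ell_v^{\otimes i}]\big\|^2_{L_2(\mathcal D_0^{\otimes i})}\le(100m)^{-i}.
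$$

Lemmas 7–11 are proved in Appendix A.

### 2.3 Proof of Theorem 2

By (2) and Lemma 7, $\sqrt s/\Psi\ge c\sigma/\ln^2(2n)$. Lemma 10 therefore gives $\|p_v-p_0\|_1>2\Delta$. Both claims now follow from Lemma 11, by arguments similar to those in [BBH+21].

**Statistical queries.** Let a query $\phi$ have mean $\mu_0$ under $\mathcal D_0$ and $\mu_v$ under $\mathcal D_v$, and let $x=|\mu_v-\mu_0|$. As $J$ is even, Cauchy–Schwarz gives

$$
\mathbb E_v[x^J]=\big\langle\mathbb E_v[\ell_v^{\otimes J}],(\phi-\mu_0)^{\otimes J}\big\rangle\le\Big(\frac{\mu_0(1-\mu_0)}{100m}\Big)^{J/2}.
$$

By Markov's inequality, except with probability $5^{-J}$ over $v$,

$$
4mx^2\le\mu_0(1-\mu_0)\le\mu_v(1-\mu_v)+x.
$$

In that case $x\le1/m$ or $x^2\le\mu_v(1-\mu_v)/m$, so $\mu_0$ is a valid oracle answer for $\mathcal D_v$.

Let the oracle answer $\mu_0$ whenever this is valid. An algorithm with at most $2^J$ queries then runs identically on $\mathcal D_0$ and $\mathcal D_v$, except with probability $(2/5)^J\le0.16$. Suppose it succeeds on $\mathcal D_0$ with probability $2/3$. Then on a random $\mathcal D_v$ its output is within $\Delta$ of $p_0$, and hence wrong, with probability above $1/2$.

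**Low-degree tests.** The likelihood ratio of $m$ batches $X^1,\dots,X^m$ is

$$
\sum_{I\subseteq[m]}\mathbb E_v\prod_{b\in I}\ell_v(X^b).
$$

Its terms are mutually orthogonal, and those with $|I|>J$ are orthogonal to $F$. The terms with $1\le|I|\le J$ have total squared norm at most $\sum_{i\ge1}\binom mi(100m)^{-i}\le e^{0.01}-1<0.11^2$. Cauchy–Schwarz completes the proof. ∎

## 3 Matching Estimators

Both estimators use products of $t$ *distinct* samples from a batch. For a good batch, the expectation of such a product is a $t$th power. It is therefore nonnegative and contains no sampling noise.

For a centre $x\in\Delta_k$, let

$$
T_b(x)\triangleq n^{-t}\sum_{l_1,\dots,l_t\text{ distinct}}\ \bigotimes_{i=1}^t\big(\delta_{X^b_{l_i}}-x\big).
$$

> **Algorithm 1: Reweighting**
>
> 1. Set $p^*\leftarrow u$.
> 2. Repeat $\lceil\log_2(2n/\beta)\rceil$ times:
>    - Among $w\in[0,1]^m$ with $\sum_bw_b=(1-\beta)m$, minimize the semidefinite relaxation of $\|\sum_bw_bT_b(p^*)\|_\square$.
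>    - Set $p^*\leftarrow\sum_bw_b\bar\mu_b/\sum_bw_b$.
> 3. Return $p^*$.

By duality, the minimization is a semidefinite program. Appendix B analyzes this algorithm.

When $\eta>1/n$, heterogeneity of order $\eta$ cannot stay hidden. The part carried by favourites shows up as unusual coincidences within a batch. The rest is confined to a number of directions that does not grow with $k$. The second estimator treats these two parts separately.

> **Algorithm 2: Marking and Partitioning**
>
> 1. Estimate the distribution $\pi$ of a single sample.
> 2. Find a set of $t$-tuples that is rare under $\pi^{\otimes t}$ and accounts for the coincidences within batches.
> 3. Mark the samples responsible for these tuples. Discard batches with too many marks.
> 4. Partition $[k]$ into a bounded number of parts that explain the $t$th moments of the unmarked samples.
> 5. Estimate the masses of the parts by Theorem 1. Within each part, use the pooled retained batches.

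Appendix C specifies each step and proves Theorem 5.

## References

- [AN06] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- [BBH+21] M. Brennan, G. Bresler, S. Hopkins, J. Li and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.
- [CLM20a] S. Chen, J. Li and A. Moitra. Efficiently learning structured distributions from untrusted batches. arXiv:1911.02035.
- [CLM20b] S. Chen, J. Li and A. Moitra. Learning structured distributions from untrusted batches: faster and simpler. arXiv:2002.10435.
- [DKK+22] I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia and T. Pittas. Robust sparse mean estimation via sum of squares. *COLT*, 2022.
- [DKS17] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
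- [FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.
- [FK99] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- [HL19] S. Hopkins and J. Li. How hard is robust mean estimation? *COLT*, 2019.
- [JO20] A. Jain and A. Orlitsky. Optimal robust learning of discrete distributions from batches. arXiv:1911.08532.
- [KHJ22] S. P. Karimireddy, L. He and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. arXiv:2006.09365.
- [KMM+26] G. Kamath, M. Majid, A. Moitra, A. Mouzakis and J. Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [QV18] M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. arXiv:1711.08113.
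- [RTTV08] O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.
- [SCV18] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- [TLA26] Y. Tian, M. Li and M. Avella Medina. Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.
- [TTV09] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- [WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## Appendix A: Proofs of the Lemmas in Section 2

### A.1 Proof of Lemma 7

Markov's polynomial inequality states that $|f'(0)|\le(2A^2/h)\max_{[0,h]}|f|$ for polynomials $f$ of degree at most $A$. By the Hahn–Banach and Riesz theorems, the functional $f\mapsto f'(0)$ on these polynomials is integration against a signed measure $\omega$ of total variation $\Psi\le2A^2/h$. This measure has the stated moments, and $1=\omega_1\le\Psi h$. ∎

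### A.2 Proof of Lemma 8

By symmetry, $U_d(\xi)$ may be replaced by $\xi_1\cdots\xi_d$. Write $q_{(s+d)}=q+\sum_{i\le d}y_iw_i$, where $w_i=\delta_{j_i}-u$ and $q$ is an independent copy of $q_{(s)}$. Let $\partial_w$ be the directional derivative with respect to $q$. Expanding the polynomial in $y_1,\dots,y_d$ gives the finite sum

$$
\Psi^d\,\mathbb E\big[\xi_1\cdots\xi_d\,q_{(s+d)}^{\otimes n}\big]=\sum_{a_1,\dots,a_d\ge1}\ \mathbb E\Big[\Big(\prod_{i=1}^d\frac{\omega_{a_i}}{a_i!}\,v(j_i)\,\partial_{w_i}^{a_i}\Big)q^{\otimes n}\Big],
$$

where we used $\omega_0=0$. Since $\mathbb E[v(j_i)w_i]=v/k$, the term with all $a_i=1$ is $\Phi_{d,v}$.

Let $R_{d,v}$ be the sum of the other terms. A derivative of total order $a$ is a sum of at most $n^a$ tensor products, in each of which $a$ of the factors $q$ are replaced by vectors $w_i$. Each $w_i$ sums to zero, so $R_{d,v}$ has total mass zero.

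Define $R_d$ by replacing $v(j_i)$, $\omega_{a_i}$ and $w_i$ in $R_{d,v}$ with their entrywise absolute values. Then $R_d$ dominates $|R_{d,v}|$ and does not depend on $v$. As $\|w_i\|_1\le2$, its mass is at most $(2n+\epsilon)^d-(2n)^d$, where

$$
\epsilon=\sum_{a>A}\frac{|\omega_a|(2n)^a}{a!}\le\Psi\sum_{a>A}\frac{(2nh)^a}{a!}\le\frac{2nh\Psi}{A!}\le\frac{4A^2n}{A!}\le(3n)^{-t}.
$$

The mass is therefore at most $d\epsilon(3n)^{d-1}\le d/3$. ∎

### A.3 Proof of Lemma 9

A polynomial $f$ of degree at most $t+1$ in independent uniform signs satisfies $\|f\|_2\le3^{t+1}\|f\|_1$ [OD14, Theorem 9.22]. On these polynomials, the functional $f\mapsto\mathbb E[fU_d]$ is thus bounded by $3^{t+1}\|U_d\|_2\|f\|_1$.

Extend it to all of $L_1$ with the same norm, and let $W_d\in L_\infty$ represent the extension. Then $W_d$ and $U_d$ have the same Fourier coefficients up to degree $t+1$. The bound on $W_d$ follows from $\|U_d\|_2^2=\binom{s+d}d^{-1}\le d!/s^d$. ∎

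### A.4 Proof of Lemma 10

For $1\le d\le t$, Lemma 9 and the choice of $\theta$ give

$$
|\lambda_d|\,\|W_d\|_\infty\le t\,3^{t+1}\beta\Big(\frac{\theta\Psi}{\sqrt s}\Big)^d\le\beta^{1-d/t}\le1.\tag{3}
$$

Also $\mathbb E[W_d]=0$, so $\Pi_v$ is a probability distribution. So is $Q_v$: we have $q_{(s)}\ge u/2$ and $|\vartheta|\le1/2$, and the correction added to $R$ has mass zero and is dominated by $R$.

Clearly $p_0=u$. The vector $q_{(s+d)}-u$ is a sum of functions of single favourites, so it is uncorrelated with every product of two or more distinct signs. Only $W_1$ has Fourier terms of degree one, and $\mathbb E[\xi_1q_{(s+1)}]=v/(k\Psi)$. Hence

$$
p_v=u-\frac{\lambda_1}{t\Psi}\cdot\frac vk=u-\frac{\beta\kappa_1}{2(1-\beta)}\cdot\frac vk.
$$

It follows that $\beta\theta/6\le\|p_v-u\|_1\le\beta\theta$. Moreover, $\beta\theta\le\sqrt s/\Psi\le sh\le\eta/8$. Every user is within $\eta/4$ of $u$, and therefore within $\eta$ of $p_v$. ∎

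### A.5 Proof of Lemma 11

**The cancellation.** Split $W_d$ into $U_d$ and $W_d-U_d$. By Lemma 8 and the definition of $\lambda_d$, the terms $U_d$ contribute

$$
-\frac\beta2\sum_{d=1}^t\frac{\kappa_d}{d!}\big(\Phi_{d,v}+R_{d,v}\big)
$$

to $\mathcal D_v-\mathcal D_0$. This cancels the corresponding terms of $\beta(Q_v-Q_0)$. Since $\kappa_{t+1}=0$,

$$
\mathcal D_v-\mathcal D_0=-\frac{1-\beta}t\sum_{d=1}^t\lambda_d\,\mathbb E\big[(W_d-U_d)(\xi)\,q_{(s+d)}^{\otimes n}\big]+\frac\beta2\sum_{d\ge t+2}\frac{\kappa_d}{d!}\Phi_{d,v}.\tag{4}
$$

**Latent variables.** We describe a law $\Lambda$, not depending on $v$, that generates $X\sim\mathcal D_0$ together with latent variables. We also define a function $H_v$ on this larger space. There are three branches.

- With probability $1-\beta$, generate a type $d$, favourites, and a good batch under $\Pi_0$. Set $H_v=-\lambda_d(W_d-U_d)(\xi)$.
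- With probability $\beta/2$, generate $q_{(s)}$ and fair bits $\zeta_1,\dots,\zeta_n$. Draw $X_l$ from $u$ if $\zeta_l=1$, and from $2q_{(s)}-u$ otherwise. Put $Z_l=2\zeta_lv(X_l)$ and $H_v=\sum_{d\ge t+2}\kappa_de_d(Z)$, where $e_d$ is the elementary symmetric polynomial.
- With probability $\beta/2$, draw $X\sim R$ and set $H_v=0$.

In the second branch, reweighting by $\prod_l(1+xZ_l)$ turns the law of $X$ into $\mathbb E[(q_{(s)}+xv/k)^{\otimes n}]$. So reweighting by $e_d(Z)$ gives $\Phi_{d,v}/d!$. Equation (4) thus says that $\ell_v(X)=\mathbb E_\Lambda[H_v\mid X]$.

Let $v'$ be an independent copy of $v$, and let $\chi=\mathbb E_\Lambda[H_vH_{v'}]$. Conditional expectation contracts $L_2$ norms, so

$$
\big\|\mathbb E_v[\ell_v^{\otimes i}]\big\|^2\le\big\|\mathbb E_v[H_v^{\otimes i}]\big\|^2=\mathbb E_{v,v'}[\chi^i].
$$

**Correlations.** Let $\rho=\langle v,v'\rangle/k$. In the first branch, the signs of a favourite under $v$ and $v'$ have correlation $\rho$. By Parseval's identity and (3), this branch contributes at most $|\rho|^{t+2}$ to $|\chi|$.

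In the second branch, the pairs $(Z_l,Z'_l)$ are independent, with mean zero and covariance $2\rho$. This branch contributes at most $\sum_{d\ge t+2}\kappa_d^2\binom nd|2\rho|^d$. Since $|\kappa_d|\le2^{-d}$,

$$
|\chi|\le2\,(n|\rho|)^{t+2}e^{n|\rho|}.
$$

The overlap $\rho$ is the average of $k/2$ independent signs. Hence $\mathbb E[\rho^{2j}]\le(4j/k)^j$ and $\mathbb E[e^{x|\rho|}]\le2e^{x^2/k}$. By Cauchy–Schwarz,

$$
\mathbb E|\chi|^i\le2^i\Big(\frac{4i(t+2)n^2}k\Big)^{i(r+1)}\sqrt2\,e^{2i^2n^2/k}.
$$

The hypothesis of Theorem 2 implies $n^2J\le k$. For $i\le J$ the last bound is then at most $(C'n^2J/k)^{i(r+1)}$, with $C'$ depending only on $r$. This is at most $(100m)^{-i}$ when $C\ge100C'$. ∎

## Appendix B: Proofs of Theorems 1 and 4

Let $G$ be the collection of good batches.

### B.1 Proof of Theorem 1

Call a pair $(p',G')$, with $|G'|=(1-\beta)m$, *resilient* if every $I\subseteq G'$ that omits at most $\beta m$ of its batches satisfies

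$$
\Big\|\sum_{b\in I}(\bar\mu_b-p')\Big\|_1\le C\beta m(\eta+\tau).
$$

We first show that $(p,G)$ is resilient with probability $1-O(e^{-k})$. For $v\in\{\pm1\}^k$, the variables $\langle v,\bar\mu_b-p\rangle$ are centred and sub-Gaussian with variance proxy $\eta^2+1/n$. A union bound over $v$ handles $I=G$.

For an omitted set $O$, we have $\|\sum_O(q_b-p)\|_1\le\beta m\eta$. Also, $\sum_O\langle v,\bar\mu_b-q_b\rangle$ exceeds $C'\beta m\tau$ with probability at most $\exp(-C'^2\beta m\ln(1/\beta)/2)$. For large $C'$, this survives a union bound over the at most $2^k(e/\beta)^{\beta m}$ pairs $(v,O)$.

The estimator outputs $p'$ from any resilient pair. Taking $I=G\cap G'$, which has at least $0.2m$ batches, gives $\|p'-p\|_1\le10C\beta(\eta+\tau)$.

For the lower bound, the term $\beta/\sqrt n$ is in [QV18]. For the term $\beta\eta$, take $q,q'$ at distance $\eta$. The law $(1-\beta)q^{\otimes n}+\beta q'^{\otimes n}$ arises from the population concentrated at $q$. It also arises from the population that puts mass $1-\beta$ on $q$ and $\beta$ on $q'$. The two targets are $\beta\eta$ apart. ∎

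### B.2 Proof of Theorem 4

Let $\varepsilon=\beta n^{-r}$. With probability $1-O(e^{-k})$, the following conditions hold, where averages are over $b\in G$.

1. $\|\mathrm{avg}\,\bar\mu_b-p\|_1\le\varepsilon$.
2. For all $x\in\Delta_k$, $\ \|\mathrm{avg}\,T_b(x)-\mathbb E[T_b(x)]\|_\square\le2^t\varepsilon$.
3. For all $v\in\{\pm1\}^k$, $\ \mathrm{avg}\,\big(\langle v,\bar\mu_b-q_b\rangle^t-(2\tau)^t\big)_+\le C\varepsilon$.

Conditions 1 and 3 follow from Hoeffding's inequality and a union bound over $v$. The expectation in Condition 3 is at most $C\varepsilon$ by (1) and Cauchy–Schwarz. For Condition 2, apply the bound of Section 1.6 to the uncentred measures $T_b(0)$. Centring acts on each of the $t$ coordinates by a linear map of $L_1$ norm at most 2.

Consider a round with centre $x$, and let $\bar\eta=\eta+\|x-p\|_1$. For a good batch, $\mathbb E[T_b(x)]$ equals $\mathbb E_\Pi[(q-x)^{\otimes t}]$ times a factor in $[0,1]$, so its norm is at most $\bar\eta^t$. The indicator of $G$ is a feasible choice of weights. Hence the chosen weights satisfy

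$$
\Big\|\sum_bw_bT_b(x)\Big\|_\square\le Cm(\bar\eta^t+\varepsilon).\tag{5}
$$

Fix $v\in\{\pm1\}^k$, and let $z^b_l=v(X^b_l)-\langle v,x\rangle$. Then $\langle T_b(x),v^{\otimes t}\rangle=V(z^b)$ and $S(z^b)\le4/n$. For good batches $\mathbb E[V(z^b)]\ge0$, so Condition 2 gives

$$
\sum_{b\in G}V(z^b)\ge-Cm\varepsilon.\tag{6}
$$

The weight removed from $G$ is at most $\beta m$, so Condition 3 gives

$$
\sum_{b\in G}(1-w_b)(\bar z^b)^t\le C\beta m(\bar\eta+\tau)^t.\tag{7}
$$

Subtract the good batches' contribution from (5), using (6), (7) and the upper bound in Lemma 6. The lower bound in Lemma 6 then yields

$$
\sum_{b\notin G}w_b(\bar z^b)^t\le Cm(\bar\eta^t+\beta\tau^t).\tag{8}
$$

The sums in (7) and (8) each have total weight at most $\beta m$. By Hölder's inequality, the corresponding weighted sums of $|\bar z^b|$ are at most $Cm(\beta^{1-1/t}\bar\eta+\beta\tau)$. Also $|\langle v,\bar\mu_b-p\rangle-\bar z^b|\le\bar\eta$. Together with Condition 1, this shows that the new centre $x'$ satisfies

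$$
\|x'-p\|_1\le C\beta^{1-1/t}\big(\eta+\|x-p\|_1\big)+C\beta\tau.
$$

For $\beta\le c$, the coefficient of $\|x-p\|_1$ is at most $1/2$. After the prescribed number of rounds, the initial error contributes at most $\beta/n\le\beta\tau$. ∎

## Appendix C: Proof of Theorem 5

If $\tau>1$, pooling suffices. Otherwise $n\ge\ln(1/\beta)$, so by taking $c$ small we may assume that $n$ exceeds any given constant. Shuffle each batch, so that its law is exchangeable. Every estimation step below uses fresh batches, and enough of them that all steps succeed together with probability $0.9$.

Let $\varepsilon=\beta(n+1)^{-2t}$. Let $\pi$ be a fully supported estimate, within $\varepsilon$ in $L_1$, of the law of one sample from $\mathcal D$. Put $\nu=\pi^{\otimes t}$.

### C.1 A Boosting Lemma

The next lemma is a form of the regularity lemma of [TTV09]. A *rectangle* is a product set in $[k]^r\times[k]^r$.

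**Lemma 12.** *Let $M$ be a samplable measure of mass at most 1 on $[k]^t$, and let $B\ge1\ge\delta>0$. Using $O_{B,\delta}(k^r)$ samples and time $O_{B,\delta}(k^{O(r)})$, one can find $g:[k]^t\to[0,1]$ with*

$$
\|(1-g)M-Bg\nu\|_\square\le\delta,\qquad\textstyle\int g\,d\nu\le2/B.
$$

*The function $g$ is constant on the cells of a partition into at most $L(B,\delta)$ rectangles.*

*Proof.* Start from $g=0$. In each round, estimate $E=(1-g)M-Bg\nu$ to within $\delta/8$ in $\|\cdot\|_\square$. Find a product $f$ of two sign vectors that achieves half the norm of the estimate. If its value is at most $3\delta/8$, stop, since then $\|E\|_\square\le\delta$.

Otherwise $\langle E,f\rangle\ge\delta/4$. Add $\delta f/(4(1+B))$ to $g$ and clip to $[0,1]$. With $g^*=M/(M+B\nu)$, we have $E=(g^*-g)(M+B\nu)$. The update therefore lowers $\int(g^*-g)^2\,d(M+B\nu)$ by at least $\delta^2/(16(1+B))$.

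This potential starts at most at $1+B$, which bounds the number of rounds and hence of rectangles. Testing $E$ against the constant 1 gives $\int g\,d\nu\le2/B$. ∎

We choose parameters in the following order:

$$
B=5\varepsilon^{-t},\qquad B'=4B/\varepsilon,\qquad L'=L(B',\varepsilon),\qquad\delta=\varepsilon/(2L').
$$

### C.2 Marking

Let $M$ be the law of the first $t$ samples of a batch. Apply Lemma 12 with $(B,\delta)$, and let $\Gamma=\{g>1/2\}$. Then $\nu(\Gamma)<\varepsilon^t$.

An assignment of symbols to positions $I\subseteq[t]$ is *heavy* if filling the other positions independently from $\pi$ lands in $\Gamma$ with probability at least $\varepsilon^{t-|I|}$. It is *minimal* if it is heavy and no proper restriction of it is heavy. The empty assignment is not heavy, and every tuple in $\Gamma$ is.

In each batch, *mark* every sample that takes part in a minimal assignment of distinct samples of that batch. No $t$ distinct unmarked samples then form a tuple in $\Gamma$. *Retain* the batch if it has at most $N_0=C(n\eta+\ln(1/\beta))$ marks, and let $\mathbf 1_{\rm ret}$ indicate this event. Note that $N_0/n\le C(\eta+\tau)$.

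For the analysis, consider a good batch generated by $q$. Independently label each sample $x$ as *ordinary* with probability $\min\{1,2\pi(x)/q(x)\}$, and as *special* otherwise. The law of one sample from $\mathcal D$ is at least $p/2$, so a sample is special with probability

$$
\|(q-2\pi)_+\|_1\le\eta/2+2\varepsilon\le\eta.
$$

By Markov's inequality, a draw from $\pi$ extends a given non-heavy assignment to a heavy one with probability at most $\varepsilon$. A given sample is ordinary and does so with probability at most $2\varepsilon$. A union bound over assignments and positions gives the following.

**($*$)** Except with probability $2t(n+1)^t\varepsilon\le\beta n^{-r}$, the marks in a good batch are those obtained by applying the rule to its special samples alone.

With a Chernoff bound on the number of special samples, it follows that a good batch is discarded with probability at most $2\beta$.

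### C.3 Partitioning

Let $M'$ be the law of the first $t$ samples, restricted to the event that the batch is retained and these samples are unmarked. Then $M'\le2(1-g)M$, so every rectangle $Y$ satisfies $M'(Y)\le2B\nu(Y)+2\delta$.

Apply Lemma 12 to $M'$ with $(B',\varepsilon)$ to obtain $g'$. Summing over its rectangles gives $\int g'\,dM'\le4B/B'+2\delta L'=2\varepsilon$. Therefore

$$
\|M'-B'g'\nu\|_\square\le3\varepsilon.\tag{9}
$$

Let $\alpha=(\varepsilon/B')^2$. The kernel $\mathcal K(x,x')=\mathbb E_{y\sim\pi^{\otimes(t-1)}}[g'(x,y)g'(x',y)]$ is positive semidefinite on $L_2(\pi)$, with entries and trace at most 1. It has at most $1/\alpha$ eigenvalues above $\alpha$, and the corresponding unit eigenfunctions are bounded by $1/\alpha$.

Partition $[k]$ so that each of these eigenfunctions varies by at most $\alpha$ on each part. The number of parts is bounded in terms of $\alpha$ alone.

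Call $f:[k]\to[-2,2]$ *balanced* if it has $\pi$-mean zero on every part. Such an $f$ satisfies $\langle f,\mathcal Kf\rangle\le4\alpha^2+4\alpha$, and so $|\int g'f^{\otimes t}d\nu|\le2^{t-1}\sqrt{8\alpha}$. By (9),

$$
|\langle M',f^{\otimes t}\rangle|\le C\varepsilon.\tag{10}
$$

### C.4 Pooling Is Accurate on Balanced Functions

Fix a balanced $f$. In a batch, let $z_l=f(X_l)$ if sample $l$ is unmarked, and $z_l=0$ otherwise. By exchangeability and (10),

$$
\mathbb E_{\mathcal D}[\mathbf 1_{\rm ret}V(z)]\le C\varepsilon.\tag{11}
$$

We next bound the good batches' contribution from below. By ($*$), at a cost of $C\beta n^{-r}$, we may compute the marks from the special samples alone. Condition on $q$, on the labels, and on the special samples, and let $N$ be their number. The ordinary samples are then independent, and $f$ has a common mean $\mu$ on them.

As $V$ is multilinear, its conditional expectation is $V(y)$, where $y$ is $z$ with each ordinary entry replaced by $\mu$. Now

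$$
S(y)\le\frac{\bar y^2}n+\frac1{n^2}\sum_l(y_l-\mu)^2\le\frac{\bar y^2}n+\frac{16N}{n^2}.
$$

Since $n$ is large, Lemma 6 gives $V(y)\ge-C(N/n^2)^r$. As $n\eta\ge1$, we have $\mathbb E[N^r]\le C(n\eta)^r$. Hence

$$
\mathbb E_{P_\Pi}[\mathbf 1_{\rm ret}V(z)]\ge-C\sigma^t-C\beta n^{-r}.
$$

Combining this with (11) and Lemma 6 gives $\beta\,\mathbb E_Q[\mathbf 1_{\rm ret}\bar z^t]\le C(\sigma^t+\beta n^{-r})$. From (11) and Lemma 6 alone, $\mathbb E_{\mathcal D}[\mathbf 1_{\rm ret}\bar z^t]\le Cn^{-r}$. By Hölder's inequality,

$$
\beta\,\mathbb E_Q[\mathbf 1_{\rm ret}|\bar z|]\le C\Big(\beta^{1-1/t}\sigma+\frac\beta{\sqrt n}\Big),\qquad\mathbb E_{\mathcal D}[\mathbf 1_{\rm ret}|\bar z|]\le\frac C{\sqrt n}.\tag{12}
$$

Let $p'$ be the expected empirical distribution of a retained batch. Write $p'=(1-\beta')p_G+\beta'p_Q$ according to whether the batch is good, where $\beta'\le2\beta$. Good batches are discarded with probability at most $2\beta$, so (1) gives $\|p_G-p\|_1\le C\beta(\eta+\tau)$.

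In a retained batch, $\bar z$ differs from $\langle f,\bar\mu_b\rangle$ by at most $2N_0/n$. Since $p'-p_G=\frac{\beta'}{1-\beta'}(p_Q-p')$, the bounds (12) yield

$$
|\langle f,p'-p\rangle|\le C\big(\beta^{1-1/t}\sigma+\beta\eta+\beta\tau\big).\tag{13}
$$

### C.5 Completing the Proof

Merging the symbols of each part does not increase $\eta$. Theorem 1, applied to the merged alphabet, gives estimates $\hat p(P)$ of the masses of the parts $P$ with total error $C\beta(\eta+\tau)$. Its cost does not depend on $k$. Define

$$
p^*=p'+\sum_P\big(\hat p(P)-p'(P)\big)\,\pi(\cdot\mid P).
$$

For $v\in\{\pm1\}^k$, let $v_P$ be its $\pi$-average on $P$, and let $f=v-v_P$ on each part $P$. Then $f$ is balanced, and

$$
\langle v,p^*-p\rangle=\langle f,p'-p\rangle+\sum_Pv_P\big(\hat p(P)-p(P)\big).
$$

By (13), $\|p^*-p\|_1\le C(\beta^{1-1/t}\sigma+\beta\eta+\beta\tau)$.

The algorithm uses an empirical estimate of $p'$ with accuracy $\varepsilon$, which adds at most $2\varepsilon$ to the error. It returns the distribution nearest to $p^*$ in $L_1$, which at most doubles the error. All parameters above depend only on $n$, $\beta$ and $r$, apart from the threshold $N_0$. The number of batches is therefore $Kk^r$ and the time is $Kk^{O(r)}$. ∎
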